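# OPTIMAL CONVERGENCE RATES OF MONTE CARLO AVERAGES OF RANDOMIZED INTEGRATORS FOR SYSTEMS OF ODES WITH FINITE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the least worst-case mean square error (MSE) of the average of $M$ independent, identically distributed runs of a randomized solver for ordinary differential equations (ODEs), when each run evaluates the vector field at most $N$ times. The dimension is at least two, and the vector field is bounded together with its derivatives up to an integer order $r\ge1$. For a $\mathcal C^r$ function of the final state which has bounded derivatives and is not constant on the reachable set, the optimal MSE has order
$$M^{-1}N^{-2r-1}+\big(N^{2r+1}\min\{N,\log(eM)\}\big)^{-r}.$$
In particular, the least possible bias has order $N^{-r(r+1)}$. These rates are attained by trajectories with signed weights. We also find the optimal rates for unweighted trajectories which must serve all $\mathcal C^2$ test functions with bounded derivatives, and we deduce a bound for Bayesian inverse problems.

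## 1. Introduction

A probabilistic integrator returns a random approximation of the solution of an ODE [7, 16], and quantities of interest are then computed by averaging over trajectories. Consider a smooth vector field and a Runge-Kutta method of order $q$ and step $h$, perturbed by additive noise of variance proportional to $h^{2p+1}$. Abdulle and Garegnani [1] showed that, for a deterministic initial condition, the average of $M$ trajectories satisfies
$$\mathrm{MSE}\le C\big(h^{2\min\{2p,q\}}+M^{-1}h^{2p}\big).\tag{1}$$
They proved a similar bound for random time steps in [2]. We ask how far a bound of this kind can be improved if the integrator is arbitrary, and only the smoothness $r$ of the vector field and the number $N$ of evaluations per trajectory are fixed.

The answer is known for one trajectory. Deterministic methods have optimal error $N^{-r}$, and randomized methods have optimal root mean square error $N^{-r-1/2}$. Kacewicz [12] obtained the latter rate up to an arbitrarily small loss in the exponent, which was removed by Heinrich and Milla [10] and Daun [8]; see also [6, 14]. These results do not say which part of the error can be removed by averaging.

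We answer the question for all $N$ and $M$, for integer $r\ge1$, in dimension $d\ge2$, and for independent identically distributed (i.i.d.) trajectories. For unweighted trajectories and $r\ge2$, the optimal bound has the form (1) with $h=1/N$, $p=r+1/2$ and $q=2r+1$, although no deterministic method has order above $r$ on this class. For $r=1$, no method gains more than a factor of order $\log(eM)$ in MSE from averaging. If signed weights are allowed, the bias can be reduced to order $N^{-r(r+1)}$ and no further.

Several ingredients are borrowed. The lower bound combines Bakhvalov's random bumps [3] with an oscillating functional, whose extreme case is the parity obstruction of query complexity [4]. Bias-variance lower bounds in statistical models are studied in [9], and logarithmic gains from deconvolution are familiar in the estimation of nonsmooth functionals [15]. The upper bounds use the generalized jackknife [11, 13], band-limited kernels [19], randomized Taylor series [5], and a damping in the spirit of spectral viscosity [20]. The main additional difficulty is to repeat a deconvolution many times along a nonlinear flow without accumulating its error.

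Section 2 fixes the setting and Section 3 proves the lower bounds. In Sections 4 and 5 we construct unweighted and weighted trajectories with small bias. The main theorems follow in Section 6 and are applied to Bayesian inference in Section 7.

## 2. Probabilistic methods for ODEs

Consider the problem
$$u'(t)=f(u(t)),\quad t\in(0,1],\qquad u(0)=0\in\mathbb R^d,\tag{2}$$
with flow $\Phi_t$. For a function $\psi$ of class $\mathcal C^k$ we write $[\psi]_k=\max_{1\le j\le k}\sup_x|D^j\psi(x)|$, with Euclidean operator norms.

*Assumption 2.1.* For an integer $r\ge1$, the vector field belongs to
$$\mathcal F_r=\{f\in\mathcal C^r(\mathbb R^d,\mathbb R^d):\ \sup|f|\le1,\ [f]_r\le1\}.$$

The possible values of $u(1)$ then form the closed unit ball. For $t\le1$, the variational equations give
$$|\Phi_t-\mathrm{id}|\le t,\qquad[\Phi_t-\mathrm{id}]_1\le2t,\qquad[\Phi_t-\mathrm{id}]_r\le Ct.\tag{3}$$

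*Definition 2.2.* A randomized algorithm has *cost* $N$ if every run evaluates $f$ at no more than $N$ points. The points and the output are measurable functions of a random seed and of the values of $f$ already observed. An *estimator* is such an algorithm with an integrable real output $Z$. A *probabilistic integrator* is such an algorithm with output $U\in\mathbb R^d$.

Given a test function $\varphi$, the average $\hat Z_M$ of $M$ independent runs of an estimator has error
$$\mathrm{MSE}(\hat Z_M)=\big(\mathbb EZ-\varphi(u(1))\big)^2+M^{-1}\operatorname{Var}Z.\tag{4}$$
We allow $M=\infty$, in which case the last term is omitted. We study the quantities
$$\mathcal E_\varphi(N,M)=\inf_Z\sup_{f\in\mathcal F_r}\mathrm{MSE}(\hat Z_M),\qquad\mathcal P(N,M)=\inf_U\sup_{f\in\mathcal F_r}\ \sup_{[\varphi]_2\le1}\mathrm{MSE}(\hat Z_M).$$
The first infimum is over estimators of cost $N$, which may be designed for $\varphi$. The second is over probabilistic integrators of cost $N$, and there $Z=\varphi(U)$, as in [1]. In both cases the method may depend on $M$.

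Throughout the paper,
$$\delta=N^{-r-1/2},\qquad\Lambda=\min\{N,\log(eM)\},$$
and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Positive constants $c,C$ depend only on $r$ and $d$, and in lower bounds for a fixed test function also on $\varphi$. The symbol $\asymp$ denotes a two-sided bound with such constants.

## 3. Lower bounds for Monte Carlo estimators

The following assumption is needed only for the lower bounds.

*Assumption 3.1.* We have $d\ge2$. The function $\varphi\in\mathcal C^r(\mathbb R^d,\mathbb R)$ satisfies $[\varphi]_r\le1$ and is not constant on the open unit ball.

We construct ODEs which add up unknown signs until time $1/2$, and then apply an oscillating function to the sum. Choose $\bar u$ with $0<|\bar u|<1$ and $\nabla\varphi(\bar u)\ne0$. Choose $\bar z$, linearly independent of $\bar u$, with $\nabla\varphi(\bar u)\cdot\bar z>0$. Let $l_1,l_2$ be linear forms with $l_1(t\bar u+x\bar z)=t$ and $l_2(t\bar u+x\bar z)=x$. Fix a smooth function $\chi\ge0$ of integral one, with compact support in $(0,1)$.

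Let $n=4N$, $\omega\in\{-1,1\}^n$, $\xi\in[N^{-1/2},\pi/2]$ and $\gamma\in(0,1]$. Set
$$S=\sum_{i=1}^n\omega_i,\qquad a=\frac{\gamma}{2n^{r+1}},\qquad\lambda=\frac a\xi\le1,$$
$$g_\omega(t)=\gamma n^{-r}\sum_{i=1}^n\omega_i\,\chi(2nt-i+1),\qquad H(x)=\gamma\lambda^r\cos(x/\lambda).$$
For $\sigma\in\{-1,0,1\}$ define
$$f^\sigma_\omega(u)=\bar u+\big[g_\omega(l_1(u))+\sigma\,\chi(2l_1(u)-1)\,H(l_2(u))\big]\bar z.\tag{5}$$
The bracket and its derivatives up to order $r$ are $O(\gamma)$. We fix $\gamma$, depending only on $r,d,\varphi$, so small that all these fields belong to $\mathcal F_r$ and that $x\mapsto\varphi(\bar u+x\bar z)$ has positive derivative on $[-\gamma,\gamma]$.

The solution for (5) is $t\bar u+x^\sigma(t)\bar z$, where $x^\sigma(1/2)=aS$ and $|x^\sigma|\le\gamma$. On $[1/2,1]$ we have
$$\frac{d}{dt}H(x^\sigma)=\sigma\chi(2t-1)H'(x^\sigma)H(x^\sigma),\qquad|H'|\le1.$$
Thus $H(x^\sigma(t))$ equals $H(aS)$ times a factor in $[e^{-1/2},e^{1/2}]$. Integrating the equation for $x^\sigma$ and using the mean value theorem, we obtain
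$$D(\omega):=\varphi(\bar u+x^{+}(1)\bar z)-\varphi(\bar u+x^{-}(1)\bar z)=\theta_\omega\lambda^r\cos(\xi S),\qquad c_1\le\theta_\omega\le C_1,\tag{6}$$
with constants $c_1,C_1>0$ independent of $N$ and $\xi$.

From now on $\omega$ is uniformly distributed. An evaluation of (5) involves at most one sign, which we regard as revealed. Conditionally on the seed and on the revealed indices and signs, the other signs remain independent and uniform. This follows by induction on the number of evaluations.

**LEMMA 3.2.** *Under Assumption 3.1, let $Z$ be an estimator of cost $N$, and set*
$$b=\sup_{f\in\mathcal F_r}|\mathbb EZ-\varphi(u(1))|,\qquad s=\sup_{f\in\mathcal F_r}\mathbb E|Z-\varphi(u(1))|.$$
*Then, for every $\ell\in[1,\infty]$,*
$$b+e^{-\ell}s\ge c\left(\frac{\delta^2}{\min\{N,\ell\}}\right)^{r/2},\tag{7}$$
*where the term $e^{-\ell}s$ is omitted if $\ell=\infty$.*

*Proof.* Let $Z^\pm$ be runs on $f^\pm_\omega$, with the same $\omega$ and independent seeds. Together they leave at least $2N$ signs unrevealed. Given both seeds and all that was revealed, the conditional expectation of $e^{i\xi S}$ therefore has modulus at most $(\cos\xi)^{2N}$. Hence
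$$\big|\mathbb E[(Z^+-Z^-)\cos(\xi S)]\big|\le(\cos\xi)^{2N}\,\mathbb E|Z^+-Z^-|.$$
Since $n$ is even, $\mathbb E\cos^2(\xi S)=(1+\cos^n(2\xi))/2\ge1/2$. Moreover, $|\mathbb E[Z^+-Z^-\mid\omega]-D(\omega)|\le2b$. By (6),
$$\tfrac12c_1\lambda^r\le\mathbb E[D\cos(\xi S)]\le2b+(\cos\xi)^{2N}\,\mathbb E|Z^+-Z^-|.\tag{8}$$
The last expectation is finite and at most $C_1\lambda^r+2s$. Choose $\ell_0\ge0$ with $C_1e^{-\ell_0}\le c_1/4$, and take
$$\xi=\min\big\{\pi/2,\ \sqrt{(\ell+\ell_0)/N}\big\}.$$
We have $\cos\xi\le e^{-\xi^2/2}$ on $[0,\pi/2]$ and $\cos(\pi/2)=0$, so that $(\cos\xi)^{2N}\le e^{-\ell-\ell_0}$. Then (8) gives $b+e^{-\ell}s\ge c_1\lambda^r/8$. Finally, $\lambda=a/\xi\ge c\,\delta\min\{N,\ell\}^{-1/2}$. $\square$

**THEOREM 3.3.** *Under Assumptions 2.1 and 3.1,*
$$\mathcal E_\varphi(N,M)\ge c\big(\delta^2/M+(\delta^2/\Lambda)^r\big).$$
*Moreover, for $d\ge2$ we have $\mathcal P(N,M)\ge c(\delta^2/M+\delta^4)$. If $d\ge2$ and $r=1$, we also have $\mathcal P(N,M)\ge c\,\delta^2/\log(e\min\{M,N\})$.*

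*Proof.* Run $Z$ on $f^0_\omega$, for which $u(1)=\bar u+aS\bar z$. Given the seed and the revealed signs, $aS$ has variance at least $3Na^2\ge c\delta^2$. By the choice of $\gamma$, the conditional variance of $\varphi(u(1))$ is also at least $c\delta^2$. Thus $\mathbb E(Z-\varphi(u(1)))^2\ge c\delta^2$ for some $\omega$, and (4) gives $\mathrm{MSE}(\hat Z_M)\ge c\delta^2/M$.

If $\epsilon^2$ is the worst-case MSE, then $b\le\epsilon$, and $s\le\sqrt M\epsilon$ when $M$ is finite. Lemma 3.2 with $\ell=\log(eM)$ yields $2\epsilon\ge c(\delta^2/\Lambda)^{r/2}$. This proves the first claim.

For a probabilistic integrator, take $\bar u=e_1/2$, $\bar z=e_2$ and $\varphi(u)=\sin u_2$. The first claim then also bounds $\mathcal P(N,M)$ from below. On the fields $f^0_\omega$, the same conditioning gives
$$\big|\mathbb Ee^{i(U_2-aS)}\big|\le(\cos a)^{3N}\le1-c\delta^2.$$
Consequently $\big|\mathbb E[e^{iU_2}\mid\omega]-e^{iaS}\big|\ge c\delta^2$ for some $\omega$. One of the test functions $\sin u_2$ and $\cos u_2$ therefore has bias at least $c\delta^2$, so that $\mathcal P(N,M)\ge c\delta^4$.

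Finally, let $r=1$. For $Z=\sin U_2$ we have $s\le2$, while the right-hand side of (7) is always at least $cN^{-2}$. Taking $\ell=C\log(eN)$ with $C$ large gives $b^2\ge c\delta^2/\log(eN)$. Together with the first claim, this concludes the proof. $\square$

*Remark 3.4.* The fields (5) are infinitely differentiable, and near any point they depend on at most one sign. The lower bounds thus remain valid if each evaluation also returns all derivatives of $f$.

## 4. A probabilistic integrator with small bias

In this section we integrate from an arbitrary point $x$ over an interval of length $\tau\le1$. For an integer $n\ge1$ we set
$$h=\tau/n,\qquad\eta=h^{r+1}\sqrt n\le1,\qquad u(t)=\Phi_t(x).\tag{9}$$
We start with a standard deterministic approximation.

**LEMMA 4.1.** *Let $r\ge2$ and $f\in\mathcal F_r$. With cost $Cn$, one can compute a continuous piecewise polynomial $v$ with $v(0)=x$ and a piecewise constant matrix $J$ such that, on $[0,\tau]$,*
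$$|f(v)-v'|+|u-v|\le Ch^r,\qquad|J-Df(v)|\le Ch.$$

*Proof.* Consider one step, translated to $[0,h]$, with initial value $y$ and exact solution $w(t)=\Phi_t(y)$. Let $I$ be polynomial interpolation at $r$ equidistant nodes. Put $v_0=y$ and $v_{i+1}(t)=y+\int_0^tI[f(v_i)]$. Since $w'$ has $r$ bounded derivatives,
$$\sup|v_{i+1}'-w'|\le C\sup|v_i-w|+Ch^r.$$
By induction, $|v_i-w|\le Ch^{i+1}$ for $i\le r$, and $|v_r'-w'|\le Ch^r$. We take $v=v_r$ on this step and start the next one from $v_r(h)$. This bounds $f(v)-v'$, and Gronwall's inequality bounds $u-v$. For $J$ we use forward differences at $y$ with increment $h$. $\square$

Let $G(t,s)$ be the propagator of $y'=J(t)y$, which is bounded, and set
$$g(s,y)=f(y)-v'(s)-J(s)(y-v(s)).$$
Variation of constants gives
$$u(t)=v(t)+\int_0^tG(t,s)\,g(s,u(s))\,ds,\tag{10}$$
and Lemma 4.1 implies
$$|g(s,v(s))|\le Ch^r,\qquad|D_yg(s,y)|\le Ch+|y-v(s)|,\qquad[g(s,\cdot)]_r\le C.\tag{11}$$

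**LEMMA 4.2.** *Let $r\ge1$ and $f\in\mathcal F_r$. There is a random vector $\Psi(x)$ of cost $Cn$, with mean $\mu(x)$, such that for all $x$ and all $p\ge1$*
$$\|\Psi(x)-\Phi_\tau(x)\|_p\le C\sqrt p\,\eta,\qquad|\mu(x)-\Phi_\tau(x)|\le C\tau\eta^r.\tag{12}$$

*Proof.* For $r=1$ we use the randomized Runge-Kutta method of [8, 14],
$$X_0=x,\qquad X_{j+1}=X_j+hf\big(X_j+\theta_jhf(X_j)\big),\qquad\Psi(x)=X_n,$$
with $\theta_j$ independent and uniform on $[0,1]$. The local error $\zeta_j=X_{j+1}-\Phi_h(X_j)$ satisfies $|\zeta_j|\le2h^2$. Its conditional mean given the past is
$$\int_0^h\big[f(X_j+sf(X_j))-f(\Phi_s(X_j))\big]ds,$$
which has norm at most $h^3$. By (3), the errors $e_k=X_k-u(kh)$ satisfy $e_k=\sum_{j<k}(\zeta_j+\zeta_j')$ with $|\zeta_j'|\le2h|e_j|$. Since $nh^3\le\tau\eta$, the inequalities of Azuma-Hoeffding and Gronwall give $\|e_k\|_p\le C\sqrt p\,\eta$. Taking expectations in the same identity gives $|\mathbb Ee_n|\le nh^3+C\tau\eta\le C\tau\eta$.

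For $r\ge2$ we iterate (10) with a jackknife correction. Let $c_1,\dots,c_r$ solve the Vandermonde system
$$\sum_{l=1}^rc_l=1,\qquad\sum_{l=1}^rc_l\,l^{-j}=0,\quad j=1,\dots,r-1.\tag{13}$$
We define random paths recursively, starting from $Y_0=v$. Take $r$ independent copies of $Y_i$, and let $\bar Y^l$ be the average of the first $l$ of them. With new independent uniform points $s_1,\dots,s_n\in[0,\tau]$, set
$$\tilde g(s)=\sum_{l=1}^rc_l\,g(s,\bar Y^l(s)),\qquad Y_{i+1}(t)=v(t)+h\sum_{j=1}^n\mathbf 1_{\{s_j\le t\}}G(t,s_j)\,\tilde g(s_j).$$
We take $\Psi(x)=Y_{r^2}(\tau)$. The whole path $Y_{i+1}$ requires $r$ copies of $Y_i$ and $rn$ further evaluations, so the total cost is at most $Cn$.

By (11) and induction, $|Y_i-v|+|\tilde g|\le Ch^r$ on every run, for $i\le r^2$. On the ball $|y-v(s)|\le Ch^r$, which contains all the arguments used below, $g(s,\cdot)$ has Lipschitz constant at most $Ch$. Put
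$$A_i=\sup_t\sup_{p\ge1}p^{-1/2}\|Y_i(t)-u(t)\|_p,\qquad B_i=\sup_t|\mathbb EY_i(t)-u(t)|.$$
Given the copies of $Y_i$, the difference $Y_{i+1}(t)-v(t)$ is a sum of $n$ independent terms bounded by $Ch^{r+1}$, and its mean is $\int_0^tG(t,s)\tilde g(s)\,ds$. Hoeffding's inequality and (10) give $A_{i+1}\le C\eta+ChA_i$. Since $A_0\le Ch^r$ and $h^{r+1}\le\eta$, we have $A_i\le C\eta$ for $i\ge1$.

For $i\ge1$, expand $g(s,\cdot)$ to degree $r-1$ about $y_0=\mathbb EY_i(s)$. The remainder at $\bar Y^l(s)$ has expectation $O(\eta^r)$. The cumulants of order $k$ of $\bar Y^l(s)$ are those of $Y_i(s)$ multiplied by $l^{1-k}$. For $1\le|\alpha|\le r-1$, the moment $\mathbb E(\bar Y^l(s)-y_0)^\alpha$ is therefore a polynomial in $1/l$ of degree less than $r$, without constant term. These moments are cancelled by (13), so that
$$|\mathbb E\tilde g(s)-g(s,y_0)|\le C\eta^r.$$
Comparing with (10), we find $B_{i+1}\le C\tau(\eta^r+hB_i)$. As $B_1\le C\eta$, it follows that $B_i\le C\tau(\eta^r+h^{i-1}\eta)$ for $i\ge2$. The inequality $h^{r^2-1}\le\eta^{r-1}$ concludes the proof. $\square$

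## 5. Weighted trajectories

We now divide $[0,1]$ into $L\ge8$ blocks of length $\tau=1/L$, and use $\Psi$ on each block, with $h$ and $\eta$ as in (9). Composing these maps would produce fluctuations of size up to $\sqrt L\,\eta$. We introduce signed weights so that the weighted law remains concentrated at scale $\eta$.

The weights replace the unknown law of the error on each block by a known kernel $K$. Its Fourier transform depends on $L$, since high powers of a fixed cutoff function would approach a discontinuous one. We set
$$m=2r+d+8,\qquad\varepsilon=1/(4m).$$

**LEMMA 5.1.** *There is a smooth even function $\kappa\colon\mathbb R^d\to[0,1]$, equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge4$, such that $Q=1+L(1-\kappa)$ satisfies*
$$|\partial^\beta\kappa|\le C\min\{1,\tau Q^{1+\varepsilon}\},\qquad1\le|\beta|\le m.\tag{14}$$
*The real entire function $K$ with Fourier transform $\hat K=\kappa$ satisfies*
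$$|D^\nu K(z)|\le C^{\nu+1}(1+|z|)^{-m},\qquad\nu\ge0,\ z\in\mathbb R^d.\tag{15}$$
*The constants do not depend on $L$.*

*Proof.* Fix a smooth radial $\vartheta\colon\mathbb R^d\to[0,1]$, equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$. With $Q_*=L^{1/(1+\varepsilon)}$ and $k=4m^2$, put
$$w=(1-Q_*^{-1})\vartheta^k+Q_*^{-1},\qquad\kappa(\xi)=\vartheta(\xi/2)\big(1-\tau(w(\xi)^{-1}-1)\big).$$
Since $w\ge\vartheta^k$, we have $|\partial^\beta w|\le C\vartheta^{k-|\beta|}\le Cw^{1-|\beta|/k}$. By the chain rule,
$$|\partial^\beta(w^{-1})|\le Cw^{-1-|\beta|/k}\le Cw^{-1-\varepsilon}.$$
For $|\xi|\le2$ we have $Q=w^{-1}\le Q_*$, and (14) follows because $\tau Q_*^{1+\varepsilon}=1$. For $|\xi|\ge2$ the function $w$ is constant, the derivatives of $\kappa$ are bounded, and $Q\ge Q_*$. This again gives (14).

If $|\alpha|\le m$ and $|\beta|=\nu$, then $\partial^\alpha(\xi^\beta\kappa)$ is supported in $|\xi|\le4$ and bounded by $C(1+\nu)^m4^\nu$. Fourier inversion gives (15). $\square$

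Define also the fixed Schwartz functions $K_0,K_1$ by $\hat K_0(\xi)=\vartheta(2\xi)$ and $\hat K_1(\xi)=\vartheta(\xi/4)$. Both $K$ and $K_0$ have integral one and vanishing moments of every positive order. We use the norms
$$\|\rho\|_{(j)}^2=\sum_{|\alpha|\le j}\|x^\alpha\rho\|_{L^2}^2=(2\pi)^{-d}\sum_{|\alpha|\le j}\|\partial^\alpha\hat\rho\|_{L^2}^2.$$
The next stability estimate is the central step of the construction.

**LEMMA 5.2.** *For $0\le k<L$, let $S_k\colon\mathbb R^d\to\mathbb R^d$ be $\mathcal C^1$ maps with $S_k(0)=0$ and $[S_k-\mathrm{id}]_1\le2\tau$. Let $T_k$ be measurable maps with $|T_k-S_k|\le C_0\tau$. Define*
$$\rho_0=K_0,\qquad\rho_{k+1}(y)=\int K(y-T_k(x))\,\rho_k(x)\,dx.\tag{16}$$
*Then $\|\rho_k\|_{(m)}\le C$ for $k\le L$, where $C$ depends only on $r$, $d$ and $C_0$.*

*Proof.* We treat transport and convolution separately.

*Transport.* The maps $\mathrm{id}+t(S_k-\mathrm{id})$, $t\in[0,1]$, are diffeomorphisms with Jacobian $1+O(\tau)$ bounded away from zero, and they move $x$ by at most $2\tau|x|\le|x|/4$. Let $\sigma_k$ be the density of the image of $\rho_k\,dx$ under $S_k$, so that $\sigma_k(S_kx)=\rho_k(x)/\det DS_k(x)$. The weight $\sum_{|\alpha|\le m}x^{2\alpha}$ changes under $S_k$ by a factor $1+O(\tau)$. Hence
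$$\|\sigma_k\|_{(m)}\le(1+C\tau)\|\rho_k\|_{(m)}.$$
Writing $\rho_k(S_kx)-\rho_k(x)$ as an integral of $\nabla\rho_k$ along a segment and changing variables, we also get
$$\|\sigma_k-\rho_k\|_{(m-1)}\le C\tau\big(\|\rho_k\|_{(m)}+\|\nabla\rho_k\|_{(m)}\big)\le C\tau\|\rho_k\|_{(m)}.$$
In the last step we used $\rho_k=K_1*\rho_k$ and the weighted Young inequality
$$\|F*\rho\|_{(m)}\le C\|(1+|x|)^mF\|_{L^1}\|\rho\|_{(m)}.$$
Next, let
$$E_k(y)=\int\big[K_1(y-T_kx)-K_1(y-S_kx)\big]\rho_k(x)\,dx.$$
Then $|E_k|\le C_0\tau\,F*|\sigma_k|$, where $F(y)=\sup_{|z|\le C_0}|\nabla K_1(y+z)|$ decreases rapidly. Thus $\|E_k\|_{(m)}\le C\tau\|\rho_k\|_{(m)}$. Put $s_k=\sigma_k+E_k=\rho_k+\tau F_k$. Since $K*K_1=K$, we have shown that
$$\hat\rho_{k+1}=\kappa\hat s_k,\qquad\|s_k\|_{(m)}\le(1+C\tau)\|\rho_k\|_{(m)},\qquad\|F_k\|_{(m-1)}\le C\|\rho_k\|_{(m)}.\tag{17}$$

*Convolution.* Let $R_k=\sum_{|\beta|\le m-1}|\partial^\beta\hat s_k|$. For $|\alpha|\le m$, Leibniz's rule and (14) give
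$$|\partial^\alpha\hat\rho_{k+1}|\le\kappa|\partial^\alpha\hat s_k|+\tau Q\cdot CQ^\varepsilon R_k.$$
We apply the Cauchy-Schwarz inequality with weights $\kappa$ and $\tau Q$, whose sum is $1+\tau$. After integration, (17) yields
$$\|\rho_{k+1}\|_{(m)}^2\le(1+C\tau)\|\rho_k\|_{(m)}^2+C\tau\|Q^{1/2+\varepsilon}R_k\|_{L^2}^2.\tag{18}$$
Since $\kappa=Q=1$ on the support of $\hat\rho_0$, iterating (17) gives
$$\hat s_k=\hat\rho_0+\tau\sum_{j=0}^k\kappa^j\hat F_{k-j}.\tag{19}$$
Fix $0\le j<L$ and $|\beta|\le m-1$, and write $z=(j+1)\tau Q$. By the chain rule and (14),
$$|\partial^\beta(\kappa^j)|\le C\sum_{i=0}^{\min\{j,m-1\}}(zQ^\varepsilon)^i\kappa^{j-i}.$$
As $\kappa=1-\tau(Q-1)$, $\tau(Q-1)\le1$ and $(j+1)\tau\le1$, we have $\kappa^{j-i}\le e^{m+1-z}$. Recalling that $m\varepsilon=1/4$, we obtain
$$Q^{1/2+\varepsilon}|\partial^\beta(\kappa^j)|\le CQ^{3/4}(1+z)^{m-1}e^{-z}\le C\big((j+1)\tau\big)^{-3/4}.$$
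Moreover $\tau\sum_{j<L}((j+1)\tau)^{-3/4}\le4$. Hence (17) and (19) imply
$$\|Q^{1/2+\varepsilon}R_k\|_{L^2}\le C\max_{j\le k}\|\rho_j\|_{(m)}.$$
By (18), the quantity $\max_{j\le k}\|\rho_j\|_{(m)}^2$ grows by a factor at most $1+C\tau$ at each of the $1/\tau$ steps. $\square$

We can now define the weighted trajectory. Let $\varpi$ be the probability density proportional to $(1+|z|)^{-m}$. Draw $z\sim\varpi$, and set $X_0=\eta z$ and $W_0=K_0(z)/\varpi(z)$. Given $(W_k,X_k)$, draw independently $z_k\sim\varpi$ and an integer $\nu_k$ with $\mathbb P(\nu_k=j)=2^{-j-1}$ for $j\ge0$. Compute independent copies $\Psi^0,\dots,\Psi^{\nu_k}$ of $\Psi(X_k)$, put $\Delta_i=(\Psi^0-\Psi^i)/\eta$, and set
$$X_{k+1}=\Psi^0+\eta z_k,\qquad W_{k+1}=W_kw_k,\qquad w_k=\frac{2^{\nu_k+1}}{\nu_k!\,\varpi(z_k)}D^{\nu_k}K(z_k)[\Delta_1,\dots,\Delta_{\nu_k}].\tag{20}$$
The pair $(W,X)=(W_L,X_L)$ requires at most $Cn(L+\sum_k\nu_k)$ evaluations. This random number will be truncated in Section 6.

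**LEMMA 5.3.** *Let $f\in\mathcal F_r$ and let $u$ solve (2). Then $\|W\|_8\le C^L$ and $\|X-u(1)\|_8\le CL\eta$. For every $\psi\in\mathcal C^r(\mathbb R^d,\mathbb R)$ with $[\psi]_r<\infty$,*
$$\big|\mathbb E[W\psi(X)]-\psi(u(1))\big|\le C[\psi]_r\,\eta^r.\tag{21}$$
*In particular, $\mathbb EW=1$.*

*Proof.* By (15), $|w_k|\le C^{\nu_k+1}\prod_i|\Delta_i|/\nu_k!$. Conditionally on the past and on $\nu_k=j\ge1$, Hölder's inequality and (12) bound the $L^8$ norm of the product by $(C\sqrt j)^j$. The series $\sum_j(C^jj^{j/2}/j!)^8$ converges, so the conditional eighth moment of $w_k$ is bounded. This gives $\|W\|_8\le C^L$. Since $m>d+8$, we also have $\|X_0\|_8\le C\eta$ and $\|X_{k+1}-\Phi_\tau(X_k)\|_8\le C\eta$. The bound on $X-u(1)$ follows from the Lipschitz continuity of the flow.

Let $\psi$ be measurable with at most linear growth. In (20), averaging over $\Psi^1,\dots,\Psi^{\nu_k}$ replaces each $\Delta_i$ by $(\Psi^0-\mu(X_k))/\eta$. Averaging over $\nu_k$ then sums the Taylor series of $K$. The moment bounds justify Fubini's theorem, and we find
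$$\mathbb E[w_k\psi(X_{k+1})\mid X_k=x]=\mathbb E\int K\Big(z+\frac{\Psi^0-\mu(x)}\eta\Big)\psi(\Psi^0+\eta z)\,dz=\int K(z)\,\psi(\mu(x)+\eta z)\,dz.$$
With $u_k=u(k\tau)$, it follows by induction that
$$\mathbb E[W_k\psi(X_k)]=\int\psi(u_k+\eta x)\,\rho_k(x)\,dx,\tag{22}$$
where $\rho_k$ is given by (16) with
$$S_k(x)=\frac{\Phi_\tau(u_k+\eta x)-u_{k+1}}\eta,\qquad T_k(x)=\frac{\mu(u_k+\eta x)-u_{k+1}}\eta.$$
By (3) and (12), Lemma 5.2 applies. As $m>2r+d/2$, we obtain
$$\int\rho_k\,dx=1,\qquad\int(1+|x|)^{2r}|\rho_k|\,dx\le C.\tag{23}$$

It remains to bound the low moments
$$b_k=\max_{1\le|\alpha|\le r-1}\Big|\int(\eta x)^\alpha\rho_k\,dx\Big|,$$
where $b_k=0$ if $r=1$. The vanishing moments of $K_0$ and $K$ give $b_0=0$ and
$$\int(\eta x)^\alpha\rho_{k+1}\,dx=\int(\eta T_k(x))^\alpha\rho_k\,dx.$$
Put $y=\eta x$. By (3), the function $y\mapsto(\Phi_\tau(u_k+y)-u_{k+1})^\alpha-y^\alpha$ vanishes at zero, and its derivatives up to order $r$ are bounded by $C\tau(1+|y|)^r$. Taylor's formula and the second bound in (12) give
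$$(\eta T_k(x))^\alpha=y^\alpha+\tau P_{k,\alpha}(y)+O\big(\tau\eta^r(1+|x|)^{2r}\big).$$
Here $P_{k,\alpha}$ is a polynomial of degree less than $r$, with bounded coefficients and no constant term. By (23), $b_{k+1}\le(1+C\tau)b_k+C\tau\eta^r$, and so $b_L\le C\eta^r$. Expanding $\psi$ to degree $r-1$ about $u(1)$ in (22), and using (23) for the remainder, proves (21). $\square$

## 6. Optimal convergence of Monte Carlo estimators

The trajectories of the last two sections attain the lower bounds of Section 3. We begin with general estimators.

**THEOREM 6.1.** *Under Assumptions 2.1 and 3.1, for all integers $N\ge1$ and all $M\in\{1,2,\dots,\infty\}$,*
$$\mathcal E_\varphi(N,M)\asymp\frac1{MN^{2r+1}}+\left(\frac1{N^{2r+1}\min\{N,\log(eM)\}}\right)^r.\tag{24}$$
*The upper bound holds for every $d\ge1$ and every $\varphi$ with $[\varphi]_r\le1$, with a constant depending only on $r$ and $d$.*

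*Proof.* The lower bound is in Theorem 3.3. For the upper bound it suffices to construct an estimator of cost $CN$. Indeed, replacing $N$ by $\lfloor N/C\rfloor$ changes the right-hand side of (24) by a bounded factor, and for $N<C$ we can take $Z=\varphi(0)$.

Let $8\le L\le8N$, to be chosen, and let $n=\lceil N/L\rceil$. Then $N\le nL\le9N$ and $\eta\le\delta/\sqrt L$. We draw the $\nu_k$ in advance, and compute $(W,X)$ only on the event $\mathcal A=\{\sum_k\nu_k\le AL\}$, where $A$ is a constant. The cost is then at most $C(1+A)N$. Since $\mathbb E(3/2)^{\nu_k}=2$,
$$\mathbb P(\mathcal A^c)\le2^L(2/3)^{AL}.\tag{25}$$

*The case $r=1$.* Let $V$ be an independent run of Lemma 4.2 on $[0,1]$ with $N$ steps, so that $\|V-u(1)\|_4\le C\delta$. Set
$$Z=\varphi(V)+\mathbf 1_{\mathcal A}W\big(\varphi(X)-\varphi(V)\big).$$
By Lemma 5.3, $\|W(\varphi(X)-\varphi(V))\|_2\le B^L\delta$ for a constant $B\ge2$. Without the indicator, the mean of $Z$ would be $\mathbb E[W\varphi(X)]$, because $\mathbb EW=1$. By (25), we can fix $A$ so that $\mathbb P(\mathcal A^c)^{1/2}\le(eB)^{-L}$. The bias is then at most $C\eta+e^{-L}\delta$. Take
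$$L=\max\Big\{8,\ \Big\lfloor\min\Big\{N,\frac{\log M}{4\log B}\Big\}\Big\rfloor\Big\}.$$
Then $L\ge c\Lambda$ and $B^{2L}\le C\sqrt M$, so that
$$|\mathbb EZ-\varphi(u(1))|\le C\delta/\sqrt\Lambda,\qquad\mathbb E|Z-\varphi(u(1))|^2\le C\sqrt M\,\delta^2.\tag{26}$$
By (4), the MSE is at most $C\delta^2(\Lambda^{-1}+M^{-1/2})\le C\delta^2/\Lambda$.

*The case $r\ge2$.* We first remove a linear term, so that the weights multiply only small remainders. Take $v,G,g$ from Lemma 4.1 and (10), on $[0,1]$ with $N$ steps. Define $P(s)=G(1,s)^T\nabla\varphi(v(1))$ and
$$\psi_s(y)=P(s)\cdot\big(g(s,y)-g(s,v(s))\big),$$
$$\psi_*(y)=\varphi(y)-\varphi(v(1))-\nabla\varphi(v(1))\cdot(y-v(1)).$$
Identity (10) gives
$$\varphi(u(1))=\varphi(v(1))+\int_0^1P(s)\cdot g(s,v(s))\,ds+\int_0^1\psi_s(u(s))\,ds+\psi_*(u(1)).\tag{27}$$
Let $s,s_1,\dots,s_N$ be independent and uniform on $[0,1]$. Let $(W,X)$ be a weighted trajectory for $f$. Let $(W',X')$, with truncation event $\mathcal A'$, be one for the field $sf\in\mathcal F_r$, whose solution at time one is $u(s)$. Set
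$$Z=\varphi(v(1))+\frac1N\sum_{j=1}^NP(s_j)\cdot g(s_j,v(s_j))+\mathbf 1_{\mathcal A'}W'\psi_s(X')+\mathbf 1_{\mathcal A}W\psi_*(X).$$
By (11), the average over $j$ has variance at most $C\delta^2$. Moreover $[\psi_s]_r+[\psi_*]_r\le C$, and
$$|\psi_s(y)|\le C\big(N^{-1}|y-v(s)|+|y-v(s)|^2\big),\qquad|\psi_*(y)|\le|y-v(1)|^2.$$
As $L\eta\le CN^{-r}$, both $X'-v(s)$ and $X-v(1)$ have $L^8$ norm at most $CN^{-r}$. Hölder's inequality gives, for a constant $B\ge2$,
$$\|W'\psi_s(X')\|_2+\|W\psi_*(X)\|_2\le B^LN^{-r-1}.$$
Using (27), and (21) conditionally on $s$, we conclude that
$$|\mathbb EZ-\varphi(u(1))|\le C\eta^r+B^L\mathbb P(\mathcal A^c)^{1/2},\qquad\operatorname{Var}Z\le C\delta^2\big(1+B^{2L}/N\big).\tag{28}$$

Let $R=4r(r+1)$ and $c_0=(2(R+1)\log B)^{-1}$, and take
$$L=\max\big\{8,\ \lfloor\min\{N,c_0\log(MN)\}\rfloor\big\}.$$
Then $L\ge c\max\{\Lambda,\log N\}$ and $B^{2L}\le C(MN)^{1/(R+1)}$. By (25), a sufficiently large constant $A$ ensures
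$$B^L\mathbb P(\mathcal A^c)^{1/2}\le N^{-r(r+1)}\le(\delta^2/\Lambda)^{r/2}.$$
The squared bias is thus at most $C(\delta^2/\Lambda)^r$, which settles the case $M=\infty$. If $M\le N^R$, then $B^{2L}\le CN$, and (28) gives $\operatorname{Var}Z\le C\delta^2$. If $N^R<M<\infty$, then $B^{2L}\le CM^{1/R}$, and
$$M^{-1}\operatorname{Var}Z\le CM^{-1/2}\le CN^{-2r(r+1)}\le C(\delta^2/\Lambda)^r.$$
In both cases the upper bound follows from (4). $\square$

We turn to averages of the form considered in [1], where the same unweighted trajectories are used for every test function.

**THEOREM 6.2.** *Under Assumption 2.1, let $d\ge2$. For all integers $N\ge1$ and all $M\in\{1,2,\dots,\infty\}$,*
$$\mathcal P(N,M)\asymp\begin{cases}N^{-3}\big/\log(e\min\{M,N\}),&r=1,\\[3pt]N^{-4r-2}+M^{-1}N^{-2r-1},&r\ge2.\end{cases}\tag{29}$$

*Proof.* The lower bounds are in Theorem 3.3, and for the upper bounds a cost $CN$ again suffices. If $[\varphi]_2\le1$, then
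$$|\mathbb E\varphi(U)-\varphi(u(1))|\le|\mathbb EU-u(1)|+\tfrac12\mathbb E|U-u(1)|^2,\qquad\operatorname{Var}\varphi(U)\le\mathbb E|U-u(1)|^2.\tag{30}$$
For $r\ge2$, take $U=\Psi(0)$ from Lemma 4.2 with $\tau=1$ and $n=N$. Then $\eta=\delta$, and both right-hand sides in (30) are at most $C\delta^2$.

For $r=1$, let $M'=\min\{M,N\}$. As coordinates of $U$, take the estimators of Theorem 6.1 for the coordinate functions, designed for $M'$ runs. By (26) and (30), the MSE is at most
$$C\Big(\frac{\delta^2}{\log(eM')}+M'\delta^4+\frac{\sqrt{M'}\,\delta^2}M\Big)\le\frac{C\delta^2}{\log(eM')},$$
where we used $M'\delta^2\le N^{-2}$. $\square$

*Remark 6.3.* Taking $M=\infty$ gives the optimal worst-case bias on $\mathcal F_r$. For general estimators it has order $N^{-r(r+1)}$. For probabilistic integrators it has order $N^{-2r-1}$ if $r\ge2$, and $N^{-3/2}(\log(eN))^{-1/2}$ if $r=1$. When $r\ge2$, the integrator of Lemma 4.2 is optimal for all $M$ at once, and the bound (29) decreases like $1/M$ until $M\asymp N^{2r+1}$.

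*Remark 6.4.* These results concern a fixed budget per trajectory, as arises when independent runs are made in parallel. They give no saving over a single optimal run of cost $NM$, and they do not count arithmetic operations. The lower bounds do not cover methods for which only the expected cost is bounded, such as the debiasing schemes of [18].

## 7. Bayesian inference of parametrized ODEs

Let $f_\theta\in\mathcal F_r$ be a measurable family of vector fields, with solutions $u_\theta$ of (2), and let $\mathcal Q$ be a prior distribution for $\theta$. We fix an observation $y$ of $u_\theta(1)$, corrupted by centered Gaussian noise with positive definite covariance $\Gamma$. The posterior $\pi$ has density with respect to $\mathcal Q$ proportional to
$$\mathcal L(\theta)=\varphi(u_\theta(1)),\qquad\varphi(x)=\exp\big(-\tfrac12|\Gamma^{-1/2}(y-x)|^2\big).$$
Up to a constant factor, $\varphi$ satisfies $[\varphi]_r\le1$. Let $\hat Z_M(\theta)$ be the Monte Carlo average of Theorem 6.1 for $f_\theta$, and let $\varphi_0>0$ be the minimum of $\varphi$ on the closed unit ball. We denote by $\hat\pi$ the posterior obtained from the likelihood $\hat{\mathcal L}=\max\{\hat Z_M,\varphi_0\}$. The usual stability argument for random likelihoods [17] gives the following counterpart of [1, Theorem 4.1].

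**THEOREM 7.1.** *In this setting, for all integers $N,M\ge1$,*
$$\mathbb E\,d_{\mathrm{Hell}}^2(\pi,\hat\pi)\le C\big(\delta^2/M+(\delta^2/\Lambda)^r\big),$$
*where $C$ depends only on $r$, $d$, $y$ and $\Gamma$.*

*Proof.* With norms taken in $L^2(\mathcal Q)$, and since $\mathcal L,\hat{\mathcal L}\ge\varphi_0$,
$$\sqrt2\,d_{\mathrm{Hell}}(\pi,\hat\pi)=\bigg\|\frac{\mathcal L^{1/2}}{\|\mathcal L^{1/2}\|}-\frac{\hat{\mathcal L}^{1/2}}{\|\hat{\mathcal L}^{1/2}\|}\bigg\|\le\frac{2\|\mathcal L^{1/2}-\hat{\mathcal L}^{1/2}\|}{\|\mathcal L^{1/2}\|}\le\frac{\|\mathcal L-\hat Z_M\|}{\varphi_0}.$$
We square, take expectations, and apply Theorem 6.1 for each $\theta$. $\square$

*Remark 7.2.* For $d\ge2$, Theorem 6.1 shows that this approximation of the likelihood has optimal order, and that no estimator of bounded cost is unbiased for the likelihood on all of $\mathcal F_r$. We do not claim a matching lower bound for the Hellinger distance, since errors may cancel in the normalization.

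## 8. Conclusion

For systems of ODEs in dimension at least two with vector field in $\mathcal F_r$, we found the optimal order of the MSE of an average of $M$ i.i.d. trajectories of cost $N$. For unweighted trajectories and $r\ge2$, the form of the bound in [1] is the optimal one, with strong order $r+1/2$ and weak order $2r+1$. Signed weights raise the order of the bias to $r(r+1)$, which cannot be exceeded. With only one bounded derivative, averaging reduces the optimal MSE by at most a logarithmic factor in $M$.
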